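# The Sharp Convergence Rate of Conjugate Gradient Methods for Salt-and-Pepper Image Restoration with a Quadratic Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The removal of salt-and-pepper noise is a standard test problem for conjugate gradient methods. We determine how fast these methods can solve it when the potential is quadratic and each of the $n$ pixels is corrupted independently with probability $p$, at known positions. Let $c=\pi j_{0,1}^2\log(1/p)$, where $j_{0,1}$ is the first zero of the Bessel function $J_0$, and let $k\to\infty$ with $k=O((\log n)^{3/2})$. Starting from the noisy image, $k$ steps of the FR or PRP method with exact line search leave, with high probability, an objective gap per pixel of
$$\exp\Big(-(1+o(1))\min_{a\ge c/\log n}\Big\{k\sqrt{2a}+\frac{c}{2a}\Big\}\Big).$$
This holds for every clean image, and no choice of conjugate parameters, step sizes, or hyperplane projections improves the leading term. Up to an explicit threshold in $k$, the minimum equals $\frac32(2ck^2)^{1/3}$ and does not depend on the image size. The hybrid PRPFR projection method with short trial steps is no faster than $\exp(-O(k^{1/2}))$. For smooth strongly convex potentials, a momentum method attains $\exp(-\Omega(k^{2/3}))$, and a weighted pixel relaxation converges linearly with linear expected work per sweep.

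## 1. Introduction

Let $\bar u$ be an image with values in $[0,1]$ on a square grid of $n$ pixels. Salt-and-pepper noise replaces the values on a set $\mathcal N$ by $0$ or $1$. The two-phase method [2, 3] detects $\mathcal N$ and then solves the monotone equation
$$F(u):=\nabla f(u)=0,\qquad f(u)=\sum_{x\sim y}\varphi(u_x-u_y),\qquad u\in\mathbb R^{\mathcal N}.\tag{1}$$
The sum runs over the edges of the grid, $u_x=\bar u_x$ for $x\notin\mathcal N$, and the potential $\varphi$ is even and convex. A conjugate gradient (CG) method for (1) has the form
$$u_{j+1}=u_j+\alpha_jd_j,\qquad d_0=-F_0,\qquad d_j=-F_j+\beta_jd_{j-1},\tag{2}$$
where $F_j=F(u_j)$. With $y_{j-1}=F_j-F_{j-1}$, the FR and PRP parameters [4, 5] are
$$\beta_j^{\rm FR}=\frac{\|F_j\|^2}{\|F_{j-1}\|^2},\qquad \beta_j^{\rm PRP}=\frac{F_j^Ty_{j-1}}{\|F_{j-1}\|^2}.\tag{3}$$

Many variants of (2) have been compared on image restoration; see, for example, [8, 9]. Zhou, Wu, and Li [1] combine truncated forms of (3) with the hyperplane projection of Solodov and Svaiter [7]. They report running times for two image sizes and three noise levels. Such comparisons raise two questions that global convergence theorems do not answer. How does the cost depend on the noise level, the image size, and the accuracy? How much can a better parameter or line search gain?

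For a quadratic potential, the condition number of (1) is of order $\log n$. The classical estimate therefore gives $O(\sqrt{\log n}\,\log(1/\varepsilon))$ iterations. Estimates of this kind are optimal over classes of matrices [10, 11], but they need not be sharp for a particular problem. Finer analyses of CG use weighted potential theory [12], and average-case analyses obtain polynomial rates from power-law spectral tails [13, 14]. The small eigenvalues of (1) come from rare, large patches of corrupted pixels, and they have the exponentially thin Lifshitz tail studied in [15, 16]. To our knowledge, the resulting CG rate has not been determined.

Define the objective gap and the squared residual per pixel by
$$\Delta(u)=\frac{f(u)-f(u^*)}{n},\qquad \mathcal R(u)=\frac{\|F(u)\|^2}{n},$$
where $u^*$ solves (1). For noise level $p$, put $c=\pi j_{0,1}^2\log(1/p)$, with $j_{0,1}=2.4048\ldots$, and
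$$\Phi=\Phi_c(k,n)=\min_{a\ge c/\log n}\Big\{k\sqrt{2a}+\frac c{2a}\Big\}=
\begin{cases}\frac32(2ck^2)^{1/3},&2ck^2\le(\log n)^3,\\[3pt] k\sqrt{2c/\log n}+\frac12\log n,&\text{otherwise.}\end{cases}\tag{4}$$

We assume independent noise at known positions. Results (i)–(iv) hold with high probability for $k\to\infty$, $k=O((\log n)^{3/2})$.

(i) For the quadratic potential, FR and PRP with exact line search achieve $\Delta\le e^{-(1-o(1))\Phi}$ from every start with values in $[0,1]$.

(ii) For the same potential, every method that combines $k$ successive values of $F$ with scalar coefficients has $\mathcal R\ge e^{-(1+o(1))\Phi}$. This holds for every clean image, when the start is the noisy image or a randomly dithered guess.

(iii) In the setting of (ii), the PRPFR method with short trial steps has $\mathcal R\ge e^{-O(\sqrt k)}$.

(iv) If $0<\mu\le\varphi''\le L$, a momentum method achieves $\Delta\le e^{-\Omega(k^{2/3})}$.

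(v) For the same potentials, a weighted relaxation reaches expected gap $\varepsilon$ with $O(n\log(1/\varepsilon))$ expected work. By (ii), CG methods need order $\log^{3/2}(1/\varepsilon)$ passes over the image in the quadratic case, for $\varepsilon\ge n^{-O(1)}$.

The proof of (i) combines the Donsker–Varadhan theorem with a standard construction of weighted polynomials [17, 18]. The main difficulty is (ii). A tail estimate does not suffice, because eigenvalues repeat many times and a polynomial of degree $k$ can remove $k$ distinct ones. We construct noise patches whose eigenvalues can be prescribed to high precision without changing the leading term of their log-probability.

Section 2 describes the methods. Section 3 treats the quadratic potential, Section 4 treats edge-preserving potentials, and Section 5 lists what remains open.

## 2. Algorithms

A *span method with $k$ steps* produces points $v_0=u_0,v_1,\dots,v_k$ with
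$$v_j\in u_0+\operatorname{span}\{F(v_0),\dots,F(v_{j-1})\}.\tag{5}$$
The coefficients may depend on all the data in any way. Evaluations used only to choose coefficients, as in a line search, are not counted. Thus $k$ iterations of (2) are $k$ steps, and $k$ iterations of a CG hyperplane projection method are $2k$ steps.

Let $A$ be the principal submatrix, indexed by $\mathcal N$, of the graph Laplacian of the grid. Its spectrum lies in $[0,8]$, and it is positive definite if some pixel is clean. Put $e_0=u_0-u^*$. For $\varphi(t)=t^2/2$ we have $F(u)=A(u-u^*)$ and $\mathcal R\le16\Delta$, and (5) gives
$$v_k-u^*=P(A)e_0,\qquad P\in\mathcal P_k:=\{P\in\mathbb R[\lambda]:\deg P\le k,\ P(0)=1\}.\tag{6}$$

**Algorithm 1** (classical CG). Use (2) with exact line search and any convex combination of the parameters (3).

For the quadratic potential the two parameters coincide, and $u_k$ minimizes $f$ over all points of the form (6); see [6].

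**Algorithm 2** (PRPFR projection method [1]).

Step 0: choose $t,\kappa>0$ and set $d_0=-F_0$.

Step 1: for $j\ge1$, put $s=u_j-u_{j-1}$, $y=y_{j-1}$, $\gamma_j=\|y\|^2/(s^Ty+\|y\|^2)$, and
$$\beta_j=\frac{(1-\gamma_j)F_j^Ty}{\max\{t\|d_{j-1}\|\|y\|,\|F_{j-1}\|^2\}}+\frac{\gamma_j\|F_j\|^2}{\max\{t\|d_{j-1}\|\|F_j\|,\|F_{j-1}\|^2\}},$$
$$d_j=-F_j+\beta_j\Big(d_{j-1}-\frac{F_j^Td_{j-1}}{\|F_j\|^2}F_j\Big).$$

Step 2: find $\alpha_j\in(0,\kappa]$ such that $z_j=u_j+\alpha_jd_j$ satisfies $F(z_j)^Td_j<0$.

Step 3: let $u_{j+1}$ be the projection of $u_j$ onto $\{u:F(z_j)^T(u-z_j)=0\}$, and return to Step 1.

*Remark 1.* The method in [1] also rescales $\alpha_j$ by a secant formula. For a quadratic potential this gives $F(z_j)^Td_j=0$, so the projection does not move the iterate. We therefore omit the rescaling.

The next two methods are for potentials with $0<\mu\le\varphi''\le L$. They are Nesterov's momentum scheme [21] and random coordinate descent [22], with parameters chosen for (1).

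**Algorithm 3** (momentum method with horizon $k$).

Step 0: set $\theta=\frac12(c\mu/(Lk))^{1/3}$ and $u_{-1}=u_0$.

Step 1: for $j=0,\dots,k-1$, compute
$$z_j=u_j+\frac{1-\theta}{1+\theta}(u_j-u_{j-1}),\qquad u_{j+1}=z_j-\frac{F(z_j)}{8L}.$$

**Algorithm 4** (weighted relaxation).

Step 0: for $x\in\mathcal N$, compute the grid distance $\varrho_x$ to the nearest clean pixel. Put $Z=\sum_x\varrho_x^4$.

Step 1: draw $x$ with probability $\varrho_x^4/Z$, replace $u_x$ by $u_x-F(u)_x/(4L)$, and repeat.

*Remark 2.* Step 0 costs $O(n)$ operations by breadth-first search. With an alias table, each update costs $O(1)$. Algorithm 4 is not a span method.

## 3. Convergence Analysis

In this section $\varphi(t)=t^2/2$.

**Assumption 1.** The clean image is deterministic, with values in $[0,1]$. Each pixel belongs to $\mathcal N$ independently with a fixed probability $p\in(0,1)$, and $\mathcal N$ is known.

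**Assumption 2** (for lower bounds only). The start is $u_0=w+\tau\xi\in[0,1]^{\mathcal N}$. Here $\tau>0$ is fixed, and the $\xi_x$ are independent uniform signs, independent of $(\mathcal N,w)$.

The noisy image, with salt and pepper equally likely, is the case $w\equiv\tau=1/2$. A filtered image with a small independent dither is another case. Some assumption is needed to exclude $u_0=u^*$.

Truncation to $[0,1]$ does not increase $f$, so $u^*\in[0,1]^{\mathcal N}$. All limits are taken with
$$n\to\infty,\qquad k=k_n\to\infty,\qquad k=O((\log n)^{3/2}).\tag{7}$$
"With high probability" means with probability tending to one. In this range $\Phi\asymp k^{2/3}$, and the minimizer in (4) satisfies $a_*\asymp k^{-2/3}$.

For a finite set $\Omega\subset\mathbb Z^2$, let $A_\Omega$ be $4I$ minus its adjacency matrix, and let $\lambda_1(\Omega)$ be the least eigenvalue of $A_\Omega$. Let $D_r=\{x\in\mathbb Z^2:|x|\le r\}$. We use three classical results.

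- **(F1)** (Donsker and Varadhan [15].) Let $N_t$ be the number of sites visited in $t$ steps by simple random walk on $\mathbb Z^2$. For fixed $q\in(0,1)$, $\log\mathbb E\,q^{N_t}\sim-\big(\pi j_{0,1}^2\,t\log(1/q)\big)^{1/2}$ as $t\to\infty$.
- **(F2)** As $r\to\infty$, $r^2\lambda_1(D_r)\to j_{0,1}^2$ [23], and the circle $|x|=r$ contains at most $r^{o(1)}$ lattice points [24].
- **(F3)** (Remez inequality [25].) If a polynomial of degree at most $N$ is bounded by $1$ on a subset of $[-1,1]$ of measure $2-s$, with $s\le1$, then it is bounded by $e^{5N\sqrt s}$ on $[-1,1]$.

The first two lemmas give the upper bound. Write $E_\lambda$ for the spectral projector of $A$ on $[0,\lambda]$.

**Lemma 1.** *Let Assumption 1 hold and let $0<c_1<c$. With high probability, $A$ has no eigenvalue in $[0,c_1/\log n]$, and*
$$\|E_\lambda v\|^2\le kn\,e^{-c_1/\lambda}\|v\|_\infty^2\qquad\text{for all }\lambda>0\text{ and all }v.\tag{8}$$

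*Proof.* Put $M(\lambda)=\max_{\|v\|_\infty\le1}\|E_\lambda v\|^2$. The matrix $K=I-A/4$ is symmetric and has nonnegative entries. It describes simple random walk on $\mathbb Z^2$, folded into the grid by reflections and killed at clean pixels.

Let $\lambda\ge c_1/\log n$ be small. For $i=0,1,2$, let $t_i$ be the least even integer above $2^{2-i}c/\lambda^2$. Let $\Gamma_i$ be the set of pixels with exactly $i$ coordinates within distance $t_0$ of the border. Then $|\Gamma_0|\le n$, $|\Gamma_1|=O(t_0\sqrt n)$, and $|\Gamma_2|=O(t_0^2)$.

For large $n$, the folding is at most $2^i$-to-one on a walk of $t_i$ steps started in $\Gamma_i$. If $v$ is supported in $\Gamma_i$ and $\|v\|_\infty\le1$, then
$$\|E_\lambda v\|^2\le(1-\lambda/4)^{-t_i}v^TK^{t_i}v\le(1-\lambda/4)^{-t_i}\mathbf 1_{\Gamma_i}^TK^{t_i}\mathbf 1 .$$
By (F1) with $q=p^{1/2^i}$, the expectation of the right side is at most $|\Gamma_i|\exp(-(2^{-i}c-o(1))/\lambda)$, where $o(1)\to0$ as $\lambda\to0$.

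Fix $c_2\in(c_1,c)$ and split a general $v$ into its three parts. For some constant $\lambda'>0$ and all $\lambda\in[c_1/\log n,\lambda']$, we obtain
$$\mathbb EM(\lambda)\le ne^{-c_2/\lambda}+\sqrt n\,e^{-c_2/(2\lambda)}+e^{-c_2/(4\lambda)}\le3ne^{-c_1/\lambda}e^{-(c_2-c_1)/(4\lambda)}.$$
The last step uses $ne^{-c_1/\lambda}\ge1$.

At $\lambda=c_1/\log n$ this bound tends to zero, while an eigenvalue in $[0,\lambda]$ would give $M(\lambda)\ge1$. This proves the first claim. By Markov's inequality, with probability $1-O(k^{-1/2})$ we have $M(1/i)\le\sqrt k\,ne^{-c_1i}$ for all integers $i$ with $1/i\in[c_1/\log n,\lambda']$. Since $M$ is nondecreasing and $M\le n$, (8) follows for large $k$. □

For $0<a<1$, let $R(z)=\sqrt{(a-z)(8-z)}$ be the branch that is analytic off $[a,8]$ and positive on $(-\infty,a)$. Define
$$g(z)=\operatorname{Re}\int_z^a\frac{d\zeta}{R(\zeta)},\qquad h(z)=\operatorname{Re}\Big[\frac1z\Big(1-\frac{R(z)}{\sqrt{8a}}\Big)\Big].$$
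The function $g$ is the Green function of the complement of $[a,8]$ with pole at infinity. The singularity of $h$ at $0$ is removable. Thus $h$ is bounded and harmonic off $[a,8]$, and $h(\lambda)=1/\lambda$ on $[a,8]$. Moreover,
$$2g(0)=2\log\frac{\sqrt8+\sqrt a}{\sqrt8-\sqrt a}=\sqrt{2a}+O(a^{3/2}),\qquad h(0)=\frac1{2a}+\frac1{16},\tag{9}$$
and the remainder in the first formula is nonnegative.

**Lemma 2.** *Fix $c_0>0$. For large $n$ there is $P\in\mathcal P_k$ such that*
$$\log P(\lambda)^2\le\frac{c_0}{\lambda}-\Phi_{c_0}(k,n)+O(\log k)\qquad\text{for }\ \frac{c_0}{\log n}\le\lambda\le8.\tag{10}$$

*Proof.* Put
$$H_a(z)=\frac{c_0(16a-(a+8)z)}{4z^2\sqrt{8a}}.$$
The value $H_a(a)$ decreases in $a$. Let $a_k\asymp k^{-2/3}$ solve $H_a(a)=k$, and take $a=\max\{a_k,c_0/\log n\}$. The function $H_a$ decreases on the part of $(0,\infty)$ where it is positive. Also $H_a\ge-\frac{8+a}{8-a}H_a(a)$ on $[a,8]$. Hence $0\le k-H_a\le3k$ on $[a,8]$.

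Let $U=2kg+c_0h$. Off $[a,8]$, $U$ is locally the real part of an analytic function with derivative
$$-\frac{c_0}{z^2}-\frac{2(k-H_a(z))}{R(z)}.\tag{11}$$
This derivative is regular at $0$ and is asymptotic to $2k/z$ at infinity. Cauchy's formula gives
$$U(z)-U(0)=2\int\log\Big|1-\frac zy\Big|\,d\sigma(y),\qquad d\sigma(y)=\frac{(k-H_a(y))\,dy}{\pi\sqrt{(y-a)(8-y)}},$$
where $\sigma$ is a positive measure of mass $k$ on $[a,8]$. By continuity, the identity also holds on $[a,8]$.

Divide $[a,8]$ into $k$ intervals of $\sigma$-mass one, choose a point $y_i$ in each, and put $P(\lambda)=\prod_i(1-\lambda/y_i)$. For $\lambda\in[0,8]$, the function $\chi(y)=\log(\max\{|\lambda-y|,k^{-4}\}/y)$ has total variation $O(\log k)$ on $[a,8]$. Therefore
$$\log|P(\lambda)|\le\sum_i\chi(y_i)\le\int\chi\,d\sigma+O(\log k).$$
An interval of length $s$ has $\sigma$-mass $O(k\sqrt s)$, so the truncation at $k^{-4}$ changes the integral by $O(1/k)$. Thus
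$$\log P(\lambda)^2\le U(\lambda)-U(0)+O(\log k).$$

By (9), $U(0)\ge\Phi_{c_0}$. On $[a,8]$ we have $U(\lambda)=c_0/\lambda$. Values $\lambda<a$ occur in (10) only when $a=a_k$. In that case $H_a\ge k$ on $(0,a]$, so (11) shows that $U(\lambda)-c_0/\lambda$ increases to $0$ on this interval. This proves (10). □

We now construct the noise patches for the lower bound. The first step is a greedy construction of trees, in the spirit of Shearer's construction of graphs with a prescribed limiting spectral radius [19]. Here the trees must be induced subgraphs of $\mathbb Z^2$.

Let $m=3000$ and
$$T_0=\{(0,0)\}\cup\{(s,1):0\le s\le3m-3\}\cup\{(3i,s):0\le i<m,\ s\ge2\}.$$
This set consists of a root, a horizontal spine, and $m$ vertical rays. Put $x_{ij}=(3i,2j+1)$ for $j\ge0$. For $j\ge1$, the leaf $x_{ij}+(1,0)$ may be attached at $x_{ij}$.

A *comb* is a connected set that contains the origin and consists of sites of $T_0$ and such leaves. Every comb induces a tree of maximum degree at most $3$.

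Fix $\lambda\in[0,1/10]$ and put $z=4-\lambda$. For a comb $T$ with adjacency operator $J_T$, define
$$G_T=(z-J_T)^{-1}=\sum_{s\ge0}z^{-s-1}J_T^s,\qquad S(T)=G_T(0,0).\tag{12}$$
The entries of $G_T$ are positive, increase with $T$, and are at most $10/9$.

**Lemma 3.** *Let $S_0=S(T_0)\in[1/4,10/9]$ and $\rho_0=\frac12\,4^{-6m}$. For every $S\in[S_0,S_0+\rho_0]$ and $\zeta\in(0,1/2)$, there is a finite comb $T$ with $|S(T)-S|\le\zeta$ and $|T|\le C\log(1/\zeta)$. The constant $C$ is absolute.*

*Proof.* Write $G$ for the Green matrix of the current comb. By the rank-one inversion formula, attaching a leaf at $x$ increases $S(T)$ by
$$\frac{G(0,x)^2}{z-G(x,x)}\in\Big[\tfrac14G(0,x)^2,\ \tfrac12G(0,x)^2\Big].\tag{13}$$
For a comb containing $T_0$, (12) gives $G(0,x_{i,j+1})\ge G(0,x_{ij})/16$ and $G(0,x_{i0})^2\ge2\rho_0$. It also gives $G(0,x_{ij})\to0$ as $j\to\infty$.

Suppose $S>S_0$. Start from $T_0$, mark the sites $x_{i0}$, and visit the $m$ rays cyclically. Let $\rho=S-S(T)>0$ be the current deficit. We maintain the following property: when a ray is visited, its last marked site $x$ satisfies $G(0,x)^2\ge2\rho$. This holds during the first cycle.

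At a visit, take the first later site $x'=x_{ij}$ on that ray with $G(0,x')^2<2\rho$. Then $G(0,x')^2\ge\rho/128$. Mark $x'$ and attach its leaf. By (13), the new deficit lies in $(0,\frac{511}{512}\rho]$. At the next visit to this ray, the deficit is at most $(511/512)^m\rho\le\rho/256$, and $G(0,x')$ has not decreased. The property is therefore preserved.

By monotone convergence, the limiting comb satisfies $S(T)=S$. If $S=S_0$, use $T_0$ instead. Finally, delete all sites at graph distance greater than $N$ from the origin. This leaves $O(N)$ sites and, by (12), changes $S(T)$ by $O((3/3.9)^N)$. □

For a finite connected set $\Omega\subset\mathbb Z^2$ with outer vertex boundary $\partial\Omega$, define
$$I(\Omega)=|\Omega|\log\frac1p+|\partial\Omega|\log\frac1{1-p}.$$
A given translate of $\Omega$ is entirely corrupted and has an entirely clean boundary with probability $e^{-I(\Omega)}$.

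**Lemma 4.** *There is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ and $\zeta\in(0,1/2)$, there is a finite connected set $\Omega$ such that $A_\Omega$ has an eigenvalue within $\zeta$ of $\lambda$, and*
$$I(\Omega)\le\frac{c+\epsilon(\lambda)}{\lambda}+C\lambda^{-1/2}\log\frac1\zeta.\tag{14}$$
*Here $C$ depends only on $p$, and $\epsilon(\lambda)$ is bounded and tends to $0$ as $\lambda\to0$.*

*Proof.* We choose a disc whose least eigenvalue is slightly too large and lower it by attaching combs.

*Step 1: the effect of a few boundary sites.* Fix $b$. We claim that for large $r$ and $D_r\subset\Omega\subset D_{r+b}$,
$$0\le\lambda_1(D_r)-\lambda_1(\Omega)\le C_br^{-4}|\Omega\setminus D_r|.\tag{15}$$
Let $\psi\ge0$ be a unit eigenvector for $\lambda_1=\lambda_1(\Omega)=O(r^{-2})$. Apply $(I-A_\Omega/4)^t$ with $t=\lfloor r^2\rfloor$. The Cauchy–Schwarz inequality and the bound $O(1/t)$ for the return probability of planar random walk give $\|\psi\|_\infty=O(1/r)$.

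The function $W(x)=((r+b+1)^2-|x|^2)/4$ satisfies $A_\Omega W\ge1$. Since $A_\Omega^{-1}$ has nonnegative entries, $\psi\le\lambda_1\|\psi\|_\infty W$. Hence $\psi(x)=O(r^{-2})$ for $x\in\Omega\setminus D_r$.

Setting $\psi(x)$ to zero increases the Rayleigh quotient by $(4-\lambda_1)\psi(x)^2/(1-\psi(x)^2)=O(r^{-4})$. Removing the sites one at a time proves (15).

*Step 2: the disc.* By (15) and (F2), the jumps of $r\mapsto\lambda_1(D_r)$ are at most $r^{-4+o(1)}$. For small $\lambda$, we can therefore choose $r\sim j_{0,1}\lambda^{-1/2}$ with
$$\lambda^{7/4}\le\lambda_1(D_r)-\lambda\le2\lambda^{7/4}.\tag{16}$$
Let $\psi$ now be the positive unit eigenvector of $D_r$. Then
$$\psi^TA_{D_r}\mathbf 1=\lambda_1(D_r)\sum_x\psi(x)\ge\frac{\lambda_1(D_r)}{\|\psi\|_\infty}\gtrsim\frac1r.$$
The vector $A_{D_r}\mathbf 1$ counts the neighbors outside $D_r$. By symmetry, the sum of $\psi$ over the inner boundary sites with $0\le x_1\le x_2$ is $\gtrsim1/r$.

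For each such site $x$, the site $o=x+(0,1)$ is a neighbor of largest norm, so it lies outside $D_r$. In particular, these sites $x$ lie in distinct columns. Keep the residue class of $x_1$ modulo $3m$ with the largest sum, and let $B_0$ be the corresponding set of sites $o$.

Define $\ell_o(v)=\sum_{y\in D_r,\,y\sim o}v_y$. Since $|B_0|\le r+1$, the Cauchy–Schwarz inequality gives
$$\sum_{o\in B_0}\ell_o(\psi)^2\gtrsim r^{-3}\asymp\lambda^{3/2}.\tag{17}$$

*Step 3: attaching combs.* For a finite comb $T$ and $B\subset B_0$, put
$$\Omega(B,T)=D_r\cup\bigcup_{o\in B}(o+T).$$
Different translates of $T$ are separated by an empty column. Every neighbor of a nonroot site of $o+T$ has the form $o+(s,s')$, with either $s,s'\ge0$, or $s=-1$ and $s'\ge1$. Such a site has norm at least $|o|>r$. Hence only the roots touch the disc.

It follows that the Schur complement of $A_{\Omega(B,T)}-\lambda$ on $D_r$ is the quadratic form $q_{B,S(T)}$, where
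$$q_{B,S}(v)=v^T(A_{D_r}-\lambda)v-S\sum_{o\in B}\ell_o(v)^2.$$
By (16) and (17), $q_{B_0,S_0}(\psi)<0$ for small $\lambda$.

Let $M_0=\lceil2/\rho_0\rceil$. Lemma 3, with target $S_0+\rho_0$ and accuracy $\rho_0$, gives a comb $T'$ of bounded size with $S(T')\ge S_0$. If $|B|\le M_0$, then (15) and (16) give $\lambda_1(\Omega(B,T'))>\lambda$ for small $\lambda$. Thus $q_{B,S_0}$ is positive definite whenever $|B|\le M_0$.

*Step 4: tuning.* Choose $B\subset B_0$, minimal under inclusion, such that $q_{B,S_0}$ is not positive definite. Then $|B|>M_0$. Take $v\ne0$ with $q_{B,S_0}(v)\le0$. Let $o\in B$ minimize $\ell_o(v)^2$, and put $B'=B\setminus\{o\}$. Then
$$q_{B',S_0+\rho_0}(v)\le q_{B,S_0}(v)+(S_0-M_0\rho_0)\ell_o(v)^2\le0.$$
On the other hand, $q_{B',S_0}$ is positive definite by minimality. By continuity, for some $S\in[S_0,S_0+\rho_0]$ the matrix of $q_{B',S}$ has a null vector $v'\ne0$.

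Use Lemma 3 to choose $T$ with $|S(T)-S|\le\zeta/4$, and put $\Omega=\Omega(B',T)$. Extend $v'$ to each $o+T$ by $v'_{o+x}=\ell_o(v')G_T(x,0)$. Then $(A_\Omega-\lambda)v'$ vanishes on the combs. On $D_r$ it equals
$$(S-S(T))\sum_{o\in B'}\ell_o(v')\,\ell_o,$$
where $\ell_o$ is identified with its coefficient vector. These vectors have disjoint supports of size at most $4$. Hence $\|(A_\Omega-\lambda)v'\|\le\zeta\|v'\|$, and $A_\Omega$ has an eigenvalue within $\zeta$ of $\lambda$.

Finally, $|\Omega|\le\pi r^2+O(r\log(1/\zeta))$ and $|\partial\Omega|=O(r\log(1/\zeta))$. This gives (14). □

The next lemma shows that no polynomial in $\mathcal P_k$ is small at all the eigenvalues that occur. The use of the Remez inequality follows a familiar argument for orthogonal polynomials [20].

**Lemma 5.** *Let $a\asymp k^{-2/3}$. There is a family $\mathcal F$ of $k^{O(1)}$ pairs $(\Omega,\lambda)$, where $\Omega$ is finite and connected and $\lambda\ge a/2$ is an eigenvalue of $A_\Omega$, such that*
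$$I(\Omega)\le\frac{c}{\max\{\lambda,a\}}+o(k^{2/3})\tag{18}$$
*uniformly on $\mathcal F$. Moreover, uniformly for $P\in\mathcal P_k$,*
$$\max_{(\Omega,\lambda)\in\mathcal F}P(\lambda)^2e^{-c/\lambda}\ge\exp\Big(-k\sqrt{2a}-\frac c{2a}-o(k^{2/3})\Big).\tag{19}$$

*Proof.* We call the eigenvalues in $\mathcal F$ *nodes*. First apply Lemma 4 with $\zeta=k^{-5}$ at each point of a grid of spacing $k^{-5}$ in $[a,\lambda_0]$. The resulting pairs satisfy (18).

Next, put $N=\lceil\log k\rceil$ and $Q=\lfloor k^{3/5}\rfloor$. Include the rectangles with $N$ rows and $q-1$ columns, for $2\le q\le Q$, with their eigenvalues $\Lambda_\pm(s/q)$ for $0<s<q$, where
$$\Lambda_\pm(t)=4\pm2\cos\frac{\pi}{N+1}-2\cos\pi t.$$
These rectangles have $I(\Omega)=O(NQ)=o(k^{2/3})$, so they also satisfy (18).

Let $Y$ be the left side of (19). There are more than $k$ distinct nodes, so $Y>0$. Put
$$\Pi=P^2/Y,\qquad X=\{\lambda\in[a,8]:\Pi(\lambda)>e^{c/\lambda}\}.$$
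The critical points of $\Pi e^{-c/\lambda}$ are zeros of the nonzero polynomial $\lambda^2\Pi'+c\Pi$. Thus $X$ is a union of $O(k)$ intervals, none of which contains a node. In particular,
$$|X\cap[a,\lambda_0]|=O(k^{-4}).\tag{20}$$

The preimage of $X$ in $(0,1)$ under either map $\Lambda_\pm$ lies in $O(k)$ gaps of the Farey sequence of order $Q$. Consecutive Farey fractions with denominators $q\le q'$ satisfy $q+q'>Q$ and are $1/(qq')\le2/(qQ)$ apart [24]. At most $2q$ gaps have smaller denominator $q$.

The gaps with $q\le\sqrt k$ therefore have total length at most $4\sqrt k/Q$. Every other gap has length at most $2/(Q\sqrt k)$. So each preimage has measure $O(\sqrt k/Q)=o(1)$. The maps $\Lambda_\pm$ are $2\pi$-Lipschitz, and their ranges cover $[0,8]$ up to measure $o(1)$. Hence
$$|X|=o(1).\tag{21}$$
Since $\Pi\le e^{c/a}$ on $[a,8]\setminus X$, (F3) now gives $\log\Pi\le o(k)$ on $[0,8]$.

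The harmonic measure at $0$ for the complement of $[a,8]$ is
$$d\omega(\lambda)=\frac{\sqrt{8a}\,d\lambda}{\pi\lambda\sqrt{(\lambda-a)(8-\lambda)}}.$$
By (20), $\omega(X\cap[a,\lambda_0])=O(a^{-1/2}k^{-2})$. By (21), $\omega(X\cap[\lambda_0,8])=o(\sqrt a)$. Thus $\omega(X)=o(k^{-1/3})$.

The function $\log|\Pi|-2kg$ is subharmonic and bounded above off $[a,8]$. Consequently,
$$-\log Y=\log\Pi(0)\le2kg(0)+\int\log\Pi\,d\omega\le2kg(0)+c\int\frac{d\omega}{\lambda}+o(k)\,\omega(X).$$
The last integral equals $h(0)$, so (9) gives (19). □

**Lemma 6.** *Let Assumptions 1 and 2 hold and fix $\delta>0$. Consider a deterministic family of $k^{O(1)}$ pairs $(\Omega,\lambda)$, where $\Omega$ is connected and $\lambda$ is an eigenvalue of $A_\Omega$. Suppose that $I(\Omega)=O(k^{2/3})$ and $I(\Omega)\le(1-\delta)\log n$ uniformly. With high probability, for every pair, the projection of $e_0$ onto $\ker(A-\lambda)$ has squared norm at least $nk^{-3}e^{-I(\Omega)}$.*

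*Proof.* We have $|\Omega|=O(k^{2/3})$, so $\Omega\cup\partial\Omega$ fits in a $k\times k$ block. The grid contains at least $n/(2k^2)$ disjoint blocks. Fix one translate of $\Omega$ in each block. These translates are components of $\mathcal N$ independently, each with probability $e^{-I(\Omega)}$. By the Chernoff bound, at least $ne^{-I(\Omega)}/(4k^2)$ of them are components, except with probability at most $\exp(-n^{\delta/2})$.

Each such component supports a unit eigenvector $\psi$ of $A$ with eigenvalue $\lambda$. Condition on $(\mathcal N,w)$, which also fixes $u^*$. Some coordinate satisfies $|\psi_x|\ge|\Omega|^{-1/2}$, and changing the sign $\xi_x$ changes $\psi^Te_0$ by $2\tau|\psi_x|$ in absolute value. Hence $(\psi^Te_0)^2\ge\tau^2/|\Omega|$ with conditional probability at least $1/2$.

These events are conditionally independent for different components. By a second Chernoff bound, at least a quarter of them occur, with the same bound on the exceptional probability. The squared projection is then at least $\tau^2ne^{-I(\Omega)}/(16k^2|\Omega|)$, which exceeds the stated value for large $k$. A union bound over the family completes the proof. □

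We can now prove the main result.

**Theorem 1.** *Let $\varphi(t)=t^2/2$, let Assumption 1 and (7) hold, and fix $\eta\in(0,1)$.*

*(a) With high probability, for all clean images and all $u_0\in[0,1]^{\mathcal N}$, Algorithm 1 satisfies*
$$\tfrac1{16}\mathcal R(u_k)\le\Delta(u_k)\le e^{-(1-\eta)\Phi}.$$

*(b) Let Assumption 2 also hold. For any sequence of clean images, with high probability every span method with at most $k$ steps returns a point $v$ with*
$$16\Delta(v)\ge\mathcal R(v)\ge e^{-(1+\eta)\Phi}.$$

*Proof.* (a) Take $c_0<c_1<c$ and the polynomial $P$ of Lemma 2. Work on the event of Lemma 1. Split the spectrum into $(1,8]$ and the intervals $(1/(i+1),1/i]$. Since $\|e_0\|_\infty\le1$, (8) and (10) give
$$\frac{\|P(A)e_0\|^2}{n}\le k^{O(1)}e^{-\Phi_{c_0}}\sum_{i\ge0}e^{c_0(i+1)-c_1i}=k^{O(1)}e^{-\Phi_{c_0}}.$$
The minimizing property of Algorithm 1 gives $\Delta(u_k)\le4\|P(A)e_0\|^2/n$. The substitution $a\mapsto ac/c_0$ in (4) shows that $\Phi_{c_0}\ge\sqrt{c_0/c}\,\Phi_c$. Choosing $c_0$ close to $c$ proves (a).

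(b) Apply Lemma 5 with $a=(1+\eta)a_*$. Since $a_*\ge c/\log n$ and $k^{2/3}=O(\log n)$, (18) gives
$$I(\Omega)\le\Big(\frac1{1+\eta}+o(1)\Big)\log n.$$
Thus Lemma 6 applies to $\mathcal F$. On its event, for all $P\in\mathcal P_k$ simultaneously,
$$\frac{\|AP(A)e_0\|^2}{n}\ge\frac{a^2}{4k^3}\max_{\mathcal F}P(\lambda)^2e^{-I(\Omega)}\ge\exp\big(-\sqrt{1+\eta}\,\Phi-o(k^{2/3})\big).$$
Together with (6), this proves (b), even when the coefficients depend on all the data. □

**Corollary 1.** *Let $\varphi(t)=t^2/2$ and let Assumptions 1 and 2 hold. Suppose that $\varepsilon=\varepsilon_n\to0$ and $\log(1/\varepsilon)=O(\log n)$. Put*
$$K_*=\frac1{j_{0,1}\sqrt{2\pi\log(1/p)}}\times\begin{cases}\big(\frac23\log\frac1\varepsilon\big)^{3/2},&\varepsilon\ge n^{-3/2},\\[4pt]\big(\log\frac1\varepsilon-\frac12\log n\big)\sqrt{\log n},&\varepsilon<n^{-3/2}.\end{cases}$$
*The number of steps that Algorithm 1 needs to reach $\Delta\le\varepsilon$, divided by $K_*$, tends to $1$ in probability. The same holds for the best span method, and with $\mathcal R$ in place of $\Delta$.*

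*Proof.* By (4), $\Phi_c(K_*,n)=\log(1/\varepsilon)$ and $\partial\log\Phi/\partial\log k\ge2/3$. Apply Theorem 1 at $k=\lfloor(1\pm\delta)K_*\rfloor$ with $\eta$ small relative to $\delta$, and let $\delta\to0$. □

The formula holds at every fixed noise level, whether or not the corrupted pixels percolate. The next result shows that the hybrid method can lose the exponent $2/3$.

**Theorem 2.** *Let $\varphi(t)=t^2/2$, and let Assumptions 1 and 2 and (7) hold. Suppose that the parameters of Algorithm 2 satisfy $\kappa(1+1/t)\le1/320$. There is a constant $C$, depending only on $p$, such that with high probability $\mathcal R(u_j)\ge e^{-C\sqrt k}$ for all $j\le k$.*

*Proof.* Put $C_t=1+1/t$. The truncated denominators give $|\beta_j|\|d_{j-1}\|\le\|F_j\|/t$. Hence $\|d_j\|\le C_t\|F_j\|$, and $d_j=-\vartheta_jF_j+\beta_jd_{j-1}$ with $|\vartheta_j|\le C_t$. Since $z_j$ lies on the hyperplane,
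$$\|u_{j+1}-u_j\|\le\|z_j-u_j\|\le\|F_j\|/320.$$
Thus $\|y_j\|$ and $\|F(z_j)-F_j\|$ are at most $\|F_j\|/40$. In particular, $u_{j+1}=u_j-\nu_jF(z_j)$ with $|\nu_j|\le1$.

In Step 1 we have $y=As$, so $\|y\|^2\le8s^Ty$ and $\gamma_j\le8/9$. Therefore
$$|\beta_j|\le\tfrac89\big(\tfrac{41}{40}\big)^2+\tfrac19\cdot\tfrac{41}{1600}<0.94.$$

Let $\lambda\le1/100$. Write $a_j$ and $b_j$ for the norms of the projections of $u_j-u^*$ and $d_j$ onto $\ker(A-\lambda)$, with $b_{-1}=0$. Then
$$b_j\le C_t\lambda a_j+0.94\,b_{j-1},\qquad a_{j+1}\ge a_j-\lambda(a_j+\kappa b_j).$$
Since $\kappa C_t\lambda+0.94/(1-2\lambda)\le1$, induction gives $\kappa b_j\le a_j$ and $a_{j+1}\ge(1-2\lambda)a_j$.

Apply Lemma 6 to a square $\Omega$ of side $\lceil k^{1/4}\rceil$. It has $\lambda=\lambda_1(\Omega)\asymp k^{-1/2}$ and $I(\Omega)=O(\sqrt k)$. For $j\le k$ we obtain
$$\mathcal R(u_j)\ge\lambda^2(1-2\lambda)^{2k}k^{-3}e^{-I(\Omega)}\ge e^{-C\sqrt k}.\qquad\square$$

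The restriction on $\kappa$ excludes the value $\kappa=1$ used in the experiments of [1]. Theorem 1(b), with $2k$ steps, applies to all parameter values.

## 4. Edge-Preserving Image Restoration Problems

**Assumption 3.** The potential $\varphi$ is even and twice continuously differentiable, and $0<\mu\le\varphi''\le L$ for fixed $\mu$ and $L$.

Potentials such as $\sqrt{\delta+t^2}$ and $\log\cosh(t/\delta)$ satisfy these bounds on $[-1,1]$. Continuing them quadratically outside this interval gives Assumption 3. This changes neither $u^*$ nor the values of $f$ on $[0,1]^{\mathcal N}$. Under Assumption 3,
$$\mu A\preceq\nabla^2f\preceq LA\preceq8LI.\tag{22}$$

### 4.1. The Momentum Method

**Theorem 3.** *Let Assumptions 1 and 3 and (7) hold, and fix $\eta\in(0,1)$. With high probability, for all clean images and all starts, Algorithm 3 satisfies*
$$\Delta(u_k)\le\|e_0\|_\infty^2\exp\Big(-\frac{1-\eta}{2}\Big(\frac{c\mu k^2}{L}\Big)^{1/3}\Big).\tag{23}$$

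*Proof.* Translate so that $u^*=0$ and $f(u^*)=0$. Put $L'=8L$, and take $k$ large enough that $\theta<1$.

We first bound the iterates pixelwise. The gradient step and convexity give
$$f(u_{j+1})+\tfrac{L'}2\|u_{j+1}-u_j\|^2\le f(u_j)+\tfrac{L'}2\|z_j-u_j\|^2\le f(u_j)+\tfrac{L'}2\|u_j-u_{j-1}\|^2.$$
Hence $\|u_{j+1}-u_j\|\le\|e_0\|$ and $\|z_j\|\le(j+2)\|e_0\|$ for every start.

The value of $z_j$ at a pixel depends only on the start within distance $j$ of that pixel. We may therefore set the initial error to zero elsewhere before applying this bound. This gives
$$\|z_j\|_\infty\le(j+2)(2j+1)\|e_0\|_\infty\le4k^2\|e_0\|_\infty\qquad(j<k).\tag{24}$$

Put $\mu'=L'\theta^2$ and $\lambda=\mu'/\mu$. Then $k\theta=c/\lambda=\frac12(c\mu k^2/L)^{1/3}$. Write $g_j=F(z_j)$. By (22),
$$f(z_j)\le g_j^Tz_j-\tfrac{\mu'}2\|z_j\|^2+\delta_j,\qquad\delta_j=\tfrac{\mu'}2\|E_\lambda z_j\|^2.\tag{25}$$

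Define $v_j=u_{j-1}+(u_j-u_{j-1})/\theta$ and $w_j=(1-\theta)v_j+\theta z_j$. Direct substitution gives
$$v_{j+1}=w_j-\frac{g_j}{L'\theta},\qquad(1-\theta)(z_j-u_j)+\theta z_j=\theta w_j.$$
Combine (25), with weight $\theta$, and the inequality $f(z_j)\le f(u_j)+g_j^T(z_j-u_j)$, with weight $1-\theta$. Since $f(u_{j+1})\le f(z_j)-\|g_j\|^2/(2L')$, we get
$$f(u_{j+1})+\tfrac{\mu'}2\|v_{j+1}\|^2\le(1-\theta)f(u_j)+\tfrac{\mu'}2\big(\|w_j\|^2-\theta\|z_j\|^2\big)+\theta\delta_j.$$
By convexity of the squared norm, $V_j=f(u_j)+\frac{\mu'}2\|v_j\|^2$ satisfies $V_{j+1}\le(1-\theta)V_j+\theta\delta_j$.

Also $V_0\le L'n\|e_0\|_\infty^2$. For any $c_1<c$, (8) and (24) now yield
$$\Delta(u_k)\le L'\|e_0\|_\infty^2\big(e^{-k\theta}+8k^5e^{-c_1/\lambda}\big).$$
Taking $c_1$ close to $c$ proves (23). □

*Remark 3.* The exponent $2/3$ in (23) cannot be increased for span methods whose coefficients stay bounded as the contrast tends to zero. To see this, take data on the event of Theorem 1(b), and multiply the image and the start by $s\to0$. Since $\varphi'(st)/s\to\varphi''(0)t$ locally uniformly, every limit point of $v_k/s$ is the output of a span method for the quadratic problem. Hence
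$$\liminf_{s\to0}\mathcal R(v_k)/s^2\ge\varphi''(0)^2e^{-(1+\eta)\Phi},$$
while $\mathcal R\le16L\Delta$ and $\|e_0\|_\infty\le s$.

### 4.2. The Weighted Relaxation

A span method applies the same coefficients to every noise patch. Algorithm 4 spends more updates on the rare large patches, and this gives a linear rate.

**Theorem 4.** *Let Assumptions 1 and 3 hold. For every $\mathcal N$ that leaves at least one clean pixel, the point $u^{(T)}$ obtained after $T$ updates of Algorithm 4 satisfies*
$$\mathbb E\,\Delta(u^{(T)})\le\exp\Big(-\frac{\mu T}{28LZ}\Big)\Delta(u_0),\tag{26}$$
*where the expectation is over the sampled pixels. Set $Z=0$ if no pixel is clean. Then the expectation over the noise satisfies $\mathbb EZ\le n\sum_{j\ge1}j^4p^j$. In particular, from any $u_0\in[0,1]^{\mathcal N}$, expected gap $\varepsilon\le1/2$ is reached with $O(n\log(1/\varepsilon))$ expected work, with a constant depending only on $p$, $\mu$, and $L$.*

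*Proof.* Extend $v\in\mathbb R^{\mathcal N}$ by zero, and join each $x\in\mathcal N$ to a nearest clean pixel by a shortest path. Then $v_x^2$ is at most $\varrho_x$ times the sum of the squared differences of $v$ along that path.

At most $4j+2$ pixels lie at distance $j$ from a given edge. If the path of such a pixel $x$ uses that edge, then $\varrho_x\ge j+1$. Therefore
$$\sum_x\varrho_x^{-4}v_x^2\le\sum_{j\ge0}\frac{4j+2}{(j+1)^3}\;v^TAv\le7v^TAv.$$
With $e=u-u^*$, this inequality and (22) give
$$f(u)-f(u^*)\le F(u)^Te-\frac\mu{14}\sum_x\varrho_x^{-4}e_x^2\le\frac7{2\mu}\sum_x\varrho_x^4F(u)_x^2.$$

An update at $x$ decreases $f$ by at least $F(u)_x^2/(8L)$. The expected decrease is thus at least $\mu(f(u)-f(u^*))/(28LZ)$, which proves (26).

The event $\varrho_x=j$ requires at least $j$ specified pixels to be corrupted, so it has probability at most $p^j$. This bounds $\mathbb EZ$. The work estimate follows from $\Delta(u_0)\le4L$ and Remark 2. □

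## 5. Conclusion

For salt-and-pepper restoration with a quadratic potential and independent noise, Corollary 1 gives the number of CG iterations to leading order in the noise level, the image size, and the accuracy. It covers a noisy or dithered start and accuracies down to any fixed power of $1/n$. The classical FR and PRP methods attain this number, and no other choice of scalar parameters improves it. Treating pixels unequally does improve it, as Algorithm 4 shows.

The sharp rate is asymptotic. We have not estimated its lower-order terms or run numerical experiments, and those terms may be substantial at practical image sizes.

Three questions remain open. (i) Do nonlinear FR or PRP methods, possibly with restarts, attain the exponent $2/3$ for edge-preserving potentials at full contrast? (ii) What is the exponent of the PRPFR method with long trial steps? (iii) Does the lower bound persist for every preconditioner with a bounded stencil?
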